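# A Hessian-Free Proof that Natural Evolution Strategies Converge for Non-Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies (NES) minimize a possibly discontinuous loss by descending along the gradient of its Gaussian smoothing. Berliner et al. (2022) proved that for a bounded loss this procedure reaches approximately stationary points at an explicit rate. Their proof combines a Hessian computation, a spectral bound, a gradient bound and Taylor's theorem. In this work, we replace all four with one application of $e^x\ge 1+x$ to a ratio of Gaussian densities, a device known from policy search. The resulting proof never differentiates under an integral, and the only Gaussian moment it uses is the mean. It establishes the entire theorem, for every step size and every bounded measurable loss.

## 1 Introduction

NES [1, 2] trains a model from evaluations of its loss alone. This makes it suitable for models with discrete components, such as variational auto-encoders (VAEs) whose latent variables are trees or graphs. The classical analysis of such methods assumes a Lipschitz loss [3], and an $\arg\max$ inside the model can violate that assumption.

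Berliner et al. [4, Theorem 1] showed that boundedness of the loss is enough. Their argument, like later analyses of discontinuous losses [5, 6, 7], has two stages. It first bounds how fast the gradient of the smoothed loss varies, and then converts that bound into a statement about function values.

In this work we compare function values directly. The smoothed loss at two points is the integral of one function against two Gaussian densities, and the ratio of these densities is an exponential. Subtracting its tangent line leaves a non-negative remainder whose mean is known exactly. Multiplying this remainder by the loss gives everything the theorem needs. The tangent-line bound on a likelihood ratio is not ours: we take it from policy search, in the form used by Le Roux [8].

**Our contributions:** (1) We derive the convergence theorem of [4] from a single elementary inequality, which supplies the gradient formula, the gradient bound and the descent step. (2) The same proof requires only measurability of the loss, and replaces the dimension $d$ in the bound of [4] by $1/2$.

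## 2 Background

**Gaussian smoothing.** Fix $d\ge1$, $M>0$ and $\sigma>0$, and let $k:\mathbb R^d\to[0,M]$ be Lebesgue measurable. This covers the setting of [4], since a function that is continuous almost everywhere is Lebesgue measurable. The distribution $\mathcal N(\mu,\sigma^2I)$ has density

$$
p_\mu(w)=(2\pi\sigma^2)^{-d/2}\,e^{-\|w-\mu\|^2/(2\sigma^2)}.
$$

The smoothed loss and the expected NES direction are

$$
g(\mu)=\mathbb E_{w\sim p_\mu}[k(w)],\qquad
v(\mu)=\mathbb E_{w\sim p_\mu}\Big[\frac{w-\mu}{\sigma^2}\,k(w)\Big]. \tag{1}
$$

Both expectations exist because $k$ is bounded, and $0\le g\le M$. The familiar identity $v=\nabla g$ will come out of the proof, so we do not assume it.

**Natural Evolution Strategies** estimate $v$ by sampling and step in the opposite direction. The theorem of [4] concerns the expected update

$$
\mu^{(t+1)}=\mu^{(t)}-\eta\,\nabla g(\mu^{(t)}), \tag{2}
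$$

with an arbitrary starting point $\mu^{(1)}$ and an arbitrary step size $\eta>0$.

## 3 NES convergence using a single inequality

The following lemma compares the smoothed loss at any two points.

**Lemma 1.** *Let $k:\mathbb R^d\to[0,M]$ be measurable, and let $g$ and $v$ be as in Eq. 1. For any $\mu,h\in\mathbb R^d$, with $a=\|h\|^2/(2\sigma^2)$,*

$$
0\;\le\; g(\mu+h)-(1-a)\,g(\mu)-h^\top v(\mu)\;\le\; aM. \tag{3}
$$

The proof appears in Appendix A.1. It identifies the middle expression as $\mathbb E[kR]$ for a non-negative random variable $R$ of mean $a$.

**Theoretical guarantees.** We use Eq. 3 three times. Letting $h\to0$ identifies the gradient. Taking $a=1$ removes $g(\mu)$ and bounds the gradient. Taking $h$ to be the NES step bounds the change in $g$, and summing over the steps gives the theorem.

**Theorem 1.** *Let $k:\mathbb R^d\to[0,M]$ be measurable. Then $g$ is differentiable, and for every $\eta>0$ and every integer $T\ge1$ the iterates of Eq. 2 satisfy*

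$$
\frac1T\sum_{t=1}^T\|\nabla g(\mu^{(t)})\|^2
\;\le\;\frac{M}{\eta T}+\frac{\eta M^3}{4\sigma^4}
\;\le\;\frac{M}{\eta T}+\frac{\eta dM^3}{2\sigma^4}. \tag{4}
$$

*In particular, the choice $\eta=\sqrt{2\sigma^4/(TdM^2)}$ gives*

$$
\min_{1\le t\le T}\|\nabla g(\mu^{(t)})\|^2
\;\le\;\frac1T\sum_{t=1}^T\|\nabla g(\mu^{(t)})\|^2
\;\le\;\sqrt{\frac{2dM^4}{T\sigma^4}}. \tag{5}
$$

The proof appears in Appendix A.2. The outer inequality of Eq. 4, together with Eq. 5, is the full statement of [4, Theorem 1]. As in that work, stationarity refers to $g$ and not to $k$. Appendix B applies the same lemma to constant step sizes and to sampled updates.

## 4 Comparison with earlier proofs

The shortest earlier proof we know of follows [4], with the Hessian bounded as in Singla and Feizi [9, Theorem 5] or Cho and Han [7, Theorem 5]. It rests on the identity

$$
\nabla^2 g(\mu)=\sigma^{-2}\,\mathbb E_{z\sim\mathcal N(0,I)}\big[(zz^\top-I)\,k(\mu+\sigma z)\big]. \tag{6}
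$$

Table 1 lists what each argument needs.

*Table 1: The ingredients of the two proofs.*

| Step | Proof through the Hessian | This work |
|---|---|---|
| Gradient formula | Differentiation under the integral | Eq. 3 as $h\to0$ |
| Gradient bound | Cauchy–Schwarz and a Gaussian second moment | Eq. 3 at $a=1$ |
| Hessian formula | A second differentiation under the integral | Not needed |
| Curvature bound | A quadratic-form estimate and a Gaussian second moment | Not needed |
| Descent step | Taylor's theorem with remainder | Eq. 3 at $h=-\eta\nabla g$ |
| Conclusion | Telescoping sum | Telescoping sum |

Avoiding Eq. 6 also avoids a slip in [4, Appendix A.1], where the Hessian is written without the term $-I$. That formula would give a positive constant loss a non-zero Hessian. The omitted term is negative semidefinite when $k\ge0$, so the lemma and theorem stated in [4] remain correct.

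## 5 Related work

Nesterov and Spokoiny [3] analyzed Gaussian smoothing for Lipschitz and for smooth objectives, and Berliner et al. [4] treated bounded ones. Gao et al. [5] combined NES with hard thresholding, using a Lipschitz bound on $\nabla g$. Andrieu et al. [6] allowed noise, unbounded losses and a vanishing smoothing radius, with a descent lemma obtained from Taylor's theorem. Cho and Han [7] used Eq. 6 for bounded rewards, and noted that the descent inequality itself bounds the gradient. Dimension-free derivative bounds for Gaussian smoothing are also known in normal approximation [10] and in certified robustness [9, 11]. The removal of $d$ from Eq. 4 can therefore be obtained from existing estimates as well, and we do not claim that our constants are optimal.

The work closest to our technique is that of Le Roux [8], who applied $x\ge1+\log x$ to a likelihood ratio to bound an expected non-negative return from below. The left half of Eq. 3 is the Gaussian case of that bound, and the right half is the same bound for $M-k$. The idea goes back to the expectation-maximization view of reinforcement learning of Dayan and Hinton [12]; see also Ghosh et al. [13]. A similar tangent bound proves that mean shift is monotone [14, 15]. Barbour et al. [16] likewise write an increment of a smoothed function as a single Gaussian expectation. What we add is the observation that the two-sided bound replaces every analytic step in the proof of the NES theorem.

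## 6 Conclusion

We proved the convergence theorem of Berliner et al. from the inequality $e^x\ge1+x$ and a telescoping sum. Like the original theorem, ours keeps the covariance fixed. Likelihood ratios are also explicit when the covariance changes, and it would be interesting to know whether that case has an equally short analysis.

## References

[1] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, and J. Schmidhuber. Natural evolution strategies. *JMLR*, 15:949–980, 2014.

[2] T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

[4] A. Berliner, G. Rotman, Y. Adi, R. Reichart, and T. Hazan. Learning discrete structured variational auto-encoder using natural evolution strategies. *ICLR*, 2022. arXiv:2205.01324.

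[5] C. Gao, W. de Vazelhes, H. Zhang, B. Gu, and Z. Xu. Hard-thresholding meets evolution strategies in reinforcement learning. arXiv:2405.01615, 2024.

[6] C. Andrieu, N. Chopin, E. Fincato, and M. Gerber. Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225, 2025.

[7] S. Cho and G. Han. Reward-aware population scaling of evolutionary strategies in LLM fine-tuning. arXiv:2607.19408, 2026.

[8] N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

[9] S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. arXiv:2006.00731, 2020.

[10] M. Raič. A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268, 2018.

[11] A. Levine, A. Kumar, T. Goldstein, and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.

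[12] P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9(2), 1997.

[13] D. Ghosh, M. C. Machado, and N. Le Roux. An operator view of policy gradient methods. arXiv:2006.11266, 2020.

[14] D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE TPAMI*, 24(5), 2002.

[15] M. Fashing and C. Tomasi. Mean shift is a bound optimization. *IEEE TPAMI*, 27(3), 2005.

[16] A. D. Barbour, N. Ross, and G. Zheng. Stein's method, smoothing and functional approximation. arXiv:2106.01564, 2021.

[17] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

## Appendix A: Proofs of the convergence guarantee

### A.1 Proof of Lemma 1

All expectations are over $w\sim p_\mu$. Set

$$
X=\log\frac{p_{\mu+h}(w)}{p_\mu(w)}=\frac{h^\top(w-\mu)}{\sigma^2}-a,
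\qquad R=e^X-1-X\;\ge\;0 .
$$

Since $\mathbb E[e^X]=\int p_{\mu+h}=1$ and $\mathbb E[X]=-a$, we have $\mathbb E[R]=a$. Hence $0\le k\le M$ implies $0\le\mathbb E[kR]\le aM$. This is Eq. 3, because Eq. 1 gives

$$
\mathbb E[kR]=\mathbb E[ke^X]-\mathbb E[k]-\mathbb E[kX]
=g(\mu+h)-g(\mu)-\big(h^\top v(\mu)-a\,g(\mu)\big). \qquad\blacksquare
$$

### A.2 Proof of Theorem 1

By Eq. 3, $g(\mu+h)=g(\mu)+h^\top v(\mu)+O(\|h\|^2)$. So $g$ is differentiable and $\nabla g=v$.

Whenever $\|h\|=\sqrt2\,\sigma$ we have $a=1$, and the left half of Eq. 3 gives $h^\top\nabla g(\mu)\le g(\mu+h)\le M$. Maximizing over these $h$ yields $\|\nabla g(\mu)\|^2\le M^2/(2\sigma^2)$.

The step $h=-\eta\nabla g(\mu^{(t)})$ therefore has $a\le\eta^2M^2/(4\sigma^4)$. Since $g\ge0$, the right half of Eq. 3 gives

$$
\eta\,\|\nabla g(\mu^{(t)})\|^2\;\le\; g(\mu^{(t)})-g(\mu^{(t+1)})+\frac{\eta^2M^3}{4\sigma^4}.
$$

Sum over $t=1,\dots,T$, use $g(\mu^{(1)})-g(\mu^{(T+1)})\le M$, and divide by $\eta T$. This proves the first inequality of Eq. 4, and the second holds because $d\ge1$. For the stated $\eta$, both terms on the far right of Eq. 4 equal $\frac12\sqrt{2dM^4/(T\sigma^4)}$, which proves Eq. 5. $\blacksquare$

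## Appendix B: Additional results

Theorem 1 does not depend on this appendix. Both results below are standard descent arguments (see, e.g., [17]) applied to the following consequence of Eq. 3:

$$
g(\mu+h)\le g(\mu)+h^\top\nabla g(\mu)+\frac{M}{2\sigma^2}\|h\|^2. \tag{7}
$$

### B.1 Constant step size

If $\eta\le\sigma^2/M$, then Eq. 7 gives $g(\mu^{(t+1)})\le g(\mu^{(t)})-\frac\eta2\|\nabla g(\mu^{(t)})\|^2$. Summing,

$$
\sum_{t=1}^\infty\|\nabla g(\mu^{(t)})\|^2\le\frac{2M}{\eta}.
$$

Thus $\nabla g(\mu^{(t)})\to0$, and for $\eta=\sigma^2/M$ the average in Eq. 4 is at most $2M^2/(\sigma^2T)$.

### B.2 Sampled updates

Replace $\nabla g(\mu^{(t)})$ in Eq. 2 by

$$
\hat v_t=\frac1N\sum_{i=1}^N\frac{z_{t,i}}{\sigma}\,k(\mu^{(t)}+\sigma z_{t,i}),
$$

where $N\ge1$ and the $z_{t,i}\sim\mathcal N(0,I)$ are independent. Given $\mu^{(t)}$, the mean of $\hat v_t$ is $\nabla g(\mu^{(t)})$. By convexity of the squared norm, the conditional mean of $\|\hat v_t\|^2$ is at most $dM^2/\sigma^2$. Taking $h=-\eta\hat v_t$ in Eq. 7 and then expectations,

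$$
\eta\,\mathbb E\|\nabla g(\mu^{(t)})\|^2\le\mathbb E\,g(\mu^{(t)})-\mathbb E\,g(\mu^{(t+1)})+\frac{\eta^2dM^3}{2\sigma^4}.
$$

Summing shows that the bound of [4] also holds in expectation for the sampled algorithm:

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla g(\mu^{(t)})\|^2\le\frac{M}{\eta T}+\frac{\eta dM^3}{2\sigma^4}.
$$
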